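# Trading variables for constraints in extended formulations of the cardinality-constrained subtree of a tree problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agra, Gouveia and Requejo described the convex hull of the rooted subtrees with at most $K$ nodes of a tree with $n+1$ nodes, using $O(nK)$ variables and constraints. We ask how many variables can be saved if many more constraints are allowed. Let $K\le n/2$ be large and let $2\log K\le t\le K$. With $n2^t$ inequalities, $O(nK\log t/t)$ variables suffice for every tree, while an explicit tree requires $nK/(t^{1+o(1)}\log K)$ variables. This determines the worst-case trade-off up to a factor $K^{o(1)}$. For the same tree, semidefinite formulations of size $n2^t$ require $nK/t^{2+o(1)}$ variables.

**Keywords:** *subtree of a tree problem, cardinality constraint, extended formulations, number of variables, lower bounds*

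## 1 Introduction

Let $T$ be a tree with nodes $0,1,\dots,n$ and root $0$, and let $\mathrm{pred}(j)$ be the predecessor of node $j$. Given profits $f_j$ and an integer $K$, the Cardinality Constrained Subtree of a Tree Problem (CSTP) is

$$\max\Big\{\sum_j f_jx_j:\ x_0=1,\quad x_j\le x_{\mathrm{pred}(j)}\ (j\ge1),\quad \sum_jx_j\le K,\quad x\in\{0,1\}^{n+1}\Big\}.$$

We write $P(T,K)$ for the convex hull of its feasible points. A *linear formulation* with $D$ variables and size $m$ is a subset of $\mathbb R^D$, defined by $m$ linear inequalities and any number of linear equations, together with an affine map that sends it onto $P(T,K)$. In a *semidefinite formulation* the inequalities are replaced by a linear matrix inequality of order $m$.

Aghezzaf, Magnanti and Wolsey [1] showed that describing $P(T,K)$ in the original variables is at least as complicated as describing knapsack polytopes. Agra, Gouveia and Requejo [2] started from a shortest path model with $O(n^2K)$ variables and projected it onto $O(nK)$ "ordering" variables. They showed that $O(nK)$ inequalities describe the projection. Thus a factor $n$ can be removed from the number of variables at no cost. We study the cost of going further, with any choice of variables.

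The usual lower bounds for extended formulations follow Yannakakis [18] and count inequalities. Examples are the bounds for the cut polytope [8], for knapsack polytopes [15] and for the spanning tree polytope [14]. They do not restrict the number of variables once more inequalities are allowed. Padrol [13] takes both parameters into account, but his bounds concern generic polytopes. For a given $n$-dimensional polytope one can use the fact that it has at most $m^{D-n+1}$ facets. However, a 0/1 polytope has at most $n!+2n$ facets [19], so this argument never proves that more than $O(n)$ variables are needed. We know of no stronger published bound on the number of variables for the CSTP.

Let $K\le n/2$ be large, let $2\log K\le t\le K$, and allow size $n2^t$. We prove that, for an absolute constant $c$, the number of variables that a linear formulation needs for the worst tree lies between

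$$\frac{nK}{t\,2^{c\sqrt{\log t}}\,\log K}\qquad\text{and}\qquad \frac{c\,nK\log t}{t}.$$

For example, take $n=2K$. Formulations of polynomial size with $o(n^2)$ variables always exist, but $n^2/(\log n)^{2+o(1)}$ variables are needed in the worst case, even by semidefinite formulations. For fixed $0<\alpha<1$, a linear formulation with $n^{2-\alpha}$ variables needs $2^{n^{\alpha-o(1)}}$ inequalities in the worst case, and $2^{n^{\alpha+o(1)}}$ suffice. The bounds assume nothing about symmetry or coefficients. By contrast, the CSTP itself, also called tree sparsity, was recently shown to admit truly subquadratic algorithms [3].

The upper bound cuts a dynamic programming graph into blocks, in the manner of the "Four Russians" method [4]. The lower bound starts from trees with three long legs, as in the reductions from $(\min,+)$-convolution to tree sparsity [5, 7]. It then rests on two observations about a random family of valid inequalities. First, the variables of a formulation span a space of functions on the vertices, and certain test functions have small projections on every fixed space of low dimension. Second, a formulation of small size must derive the inequalities of the family as sums of local terms, and the test functions detect the boundaries of these terms.

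Section 2 gives the formulation with fewer variables. Section 3 reduces the lower bound to a question on a cyclic group. Section 4 constructs the inequalities and the test functions, and Section 5 proves the main theorem. Throughout, $\log$ has base 2.

## 2 A reformulation with block variables

Number the nodes in depth first order. Let $\mathrm{next}(i)$ be $i$ plus the number of nodes in the subtree rooted at $i$. Consider the *states* $(i,k)$ with $1\le i\le n+1$ and $1\le k\le K$. For $i\le n$ there is a *skip arc* from $(i,k)$ to $(\mathrm{next}(i),k)$ and, if $k<K$, a *take arc* from $(i,k)$ to $(i+1,k+1)$.

The paths from $(1,1)$ to the states $(n+1,k)$ correspond to the feasible subtrees, where node $i$ is selected when one of its take arcs is used. The flows on the take arcs are the ordering variables of [2].

Let $N$ be the digraph on $\{1,\dots,n+1\}$ with the arcs $(i,i+1)$ and $(i,\mathrm{next}(i))$. The next lemma is a standard tree partition (cf. [9]).

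**Lemma 2.1** *For every integer $1\le b\le n$, the set $\{1,\dots,n\}$ can be partitioned into at most $4n/b$ pieces of at most $2b$ nodes, so that the arcs of $N$ entering a piece have at most three distinct heads, and so do the arcs leaving it.*

*Proof.* Form the binary tree with root 1 in which the children of $i$ are its first child and its next sibling in $T$. The subtree of $i$ in this binary tree is the interval
$$S(i)=\{i,\dots,\mathrm{next}(\mathrm{pred}(i))-1\}.$$
Every arc leaving $S(i)$ has head $\mathrm{next}(\mathrm{pred}(i))$. Every arc entering $S(i)$ has head $i$: if $j<i<\mathrm{next}(j)$, then $j$ is a proper ancestor of $i$ in $T$, so $\mathrm{next}(j)\ge\mathrm{next}(\mathrm{pred}(i))$.

Scan the binary tree upwards, and mark $i$ when at least $b$ nodes of $S(i)$ lie in no set $S(j)$ with $j$ already marked. Mark the root too. Assign each node to its nearest marked ancestor, possibly itself. This gives at most $n/b+1$ pieces, each with at most $2b-1$ nodes.

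Now also mark the lowest common ancestors of all pairs of marked nodes, and reassign. This refines the partition and at most doubles the number of pieces. Each piece is now a set $S(i)$ with at most two sets $S(j)$ removed, which gives the claim on heads. ∎

**Theorem 2.2** *For every tree and all integers $1\le b\le K\le n$, the polytope $P(T,K)$ has a linear formulation with $O(nK/b)$ variables and size $nK(2b)^{O(b)}$.*

*Proof.* Split $\{1,\dots,K\}$ into at most $2K/b$ intervals of length at most $b$. A *block* is the product of a piece and an interval, so there are at most $8nK/b^2$ blocks. An *entry* of a block is a state in it that equals $(1,1)$ or is the head of an arc from outside. An *exit* is the head of an arc leaving the block. By Lemma 2.1, a block has at most $3b+2b$ entries and at most $3(b+1)+2b$ exits.

Consider a path that starts at an entry of a block $B$ and stays in $B$ until its last arc reaches an exit. Record its first state, its last state and the nodes it selects in a 0/1 vector $(\mathrm{in}^B,\mathrm{out}^B,x^B)$. This vector has at most $15b$ coordinates. Let $\mathcal C_B$ be the cone generated by all such vectors. The formulation is

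$$(\mathrm{in}^B,\mathrm{out}^B,x^B)\in\mathcal C_B\quad\text{for every block }B,\tag{1}$$

$$\mathrm{in}^B_\tau=\mathbf 1[\tau=(1,1)]+\sum_{B'}\mathrm{out}^{B'}_\tau\quad\text{for every block $B$ and entry $\tau$ of $B$},\tag{2}$$

with the map $x_0=1$, $x_i=\sum_Bx_i^B$. Coordinates that do not exist are read as zero.

The path of a feasible subtree splits into paths through blocks, and so gives a solution. Conversely, given a solution, write each vector in (1) as a nonnegative combination of paths and add these paths. By (2), the sum is a unit flow from $(1,1)$ to the states $(n+1,k)$. The state graph is acyclic, so this flow is a convex combination of paths, and $x\in P(T,K)$.

The facets of $\mathcal C_B$ correspond to facets of the 0/1 polytope spanned by the origin and the generators. By Bárány's bound, a $d$-dimensional 0/1 polytope has at most $d!+2d$ facets [19]. Here $d\le15b$, which gives the stated size. ∎

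## 3 The CSTP and additive functions on a cyclic group

Let $p$ be a prime and $\Omega=\mathbb Z_p^2$. Call $s:\Omega\to\mathbb R$ *additive* if
$$s(\omega)=g_1(\omega_1)+g_2(\omega_2)+g_3(\omega_2-\omega_1)$$
for some functions $g_1,g_2,g_3$.

A *factorization of order $m$* assigns a real positive semidefinite matrix $G(\omega)$ of order $m$ to each $\omega\in\Omega$, so that every nonnegative additive function has the form $s(\omega)=\operatorname{tr}(UG(\omega))$ with $U\succeq0$. Its *dimension* is the dimension of the space $W\subseteq\mathbb R^\Omega$ spanned by the entries of $G$. It is *diagonal* if all the matrices $G(\omega)$ are diagonal.

Let $16\le K\le n/2$, and choose a prime $p$ with $K/8<p\le K/4$. The tree $T_{n,K}$ has $\gamma=\lfloor n/(2K)\rfloor\ge n/(4K)$ *branches* attached to the root. A branch consists of a path of $K-2p+1$ nodes, its *stem*, and three paths attached to the last node of the stem, its *legs*. The legs have $p-1$, $p-1$ and $2p-2$ nodes. A branch has fewer than $2K$ nodes, and all remaining nodes are leaves attached to the root.

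The next proof uses the factorization argument of [18, 8, 10] and keeps track of the dimension.

**Proposition 3.1** *If $P(T_{n,K},K)$ has a linear or semidefinite formulation with $D$ variables and size $m$, then there is a factorization of order at most $8(m+1)K/n$ and dimension at most $8(D+1)K/n$. In the linear case it is diagonal.*

*Proof.* Consider the face on which $\sum_jx_j=K$, the vector $x$ is constant on each stem, and the extra leaves have value zero. Two stems and the root contain more than $K$ nodes. Hence a vertex of the face uses exactly one branch $\beta$. It takes $i$, $j$ and $2p-2-i-j$ nodes from the three legs, where $0\le i,j<p$ are arbitrary. Label this vertex $(\beta,\omega)$, where $\omega=(-i,j)\bmod p$.

The indicator that branch $\beta$ is used, and that a given leg of it contributes a given number of nodes, is linear in $x$. Therefore an additive function on one branch, extended by zero to the other branches, is given by a linear function on the face.

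Adding equations to the formulation gives a formulation $Q$ of the face. Write its matrix inequality as $\Lambda(y)\succeq0$, with $\Lambda$ diagonal in the linear case. Every affine function that is nonnegative on $Q$ agrees on $Q$ with $\lambda+\operatorname{tr}(U\Lambda(y))$ for some $\lambda\ge0$ and $U\succeq0$. Indeed, restrict $y$ to the affine hull of $Q$ and remove the common kernel of the matrices $\Lambda(y)$, $y\in Q$. A relative interior point of $Q$ is then strictly feasible, so strong duality applies.

Choose a preimage $y$ of each vertex $(\beta,\omega)$ and put $\hat G(\beta,\omega)=\Lambda(y)\oplus(1)$. Remove the common kernel of these matrices, so that their sum is positive definite. Their order is at most $m+1$. Their entries are affine in $y$, and so span a space $\hat W$ of functions of $(\beta,\omega)$ with $\dim\hat W\le D+1$.

Let $S_\beta$ be the common kernel of the matrices $\hat G(\beta',\omega)$ with $\beta'\ne\beta$. If $U\succeq0$ and $\operatorname{tr}(U\hat G)$ vanishes outside branch $\beta$, then the range of $U$ lies in $S_\beta$. Hence the compression of $\hat G(\beta,\cdot)$ to $S_\beta$ is a factorization. Let $m_\beta=\dim S_\beta$ be its order and $D_\beta$ its dimension. In the linear case $S_\beta$ is a coordinate subspace, and the factorization is diagonal.

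The spaces $S_\beta$ are mutually orthogonal for the positive definite form $\sum_{\beta,\omega}\hat G(\beta,\omega)$, so $\sum m_\beta\le m+1$. The entries of each compression, extended by zero to the other branches, lie in $\hat W$, so $\sum D_\beta\le D+1$. Thus some $\beta$ satisfies
$$\frac{m_\beta}{m+1}+\frac{D_\beta}{D+1}\le\frac2\gamma\le\frac{8K}n.\qquad∎$$

## 4 A family of valid inequalities

Fix an integer $k\ge3$, put $q=2^k$ and $M=2q^{k-1}$, and assume $p\ge2q$. We work in a grid of side $q$ and dimension about $k$, with these parameters balanced as in Behrend's construction [6]. On $\mathbb R^\Omega$ we use the inner product $\langle F,F'\rangle=\mathbb E_\omega F(\omega)F'(\omega)$, with $\omega$ uniform, and its norm. The orthogonal projection onto a subspace $W$ is $\Pi_W$.

Let
$$A=\{a\in\mathbb Z_q^k:\ a_1+\dots+a_k\in\{0,1\}\},$$
so that $|A|=M$. Let $H$ be the graph on $A$ that joins points differing in exactly one coordinate. Each axis-parallel line contains exactly two points of $A$. Hence the edges in direction $i$ form a perfect matching $H_i$.

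**Lemma 4.1** *Every map $w$ from $A$ to a normed space satisfies*
$$\sum_{(a,b)\in A^2}\|w(a)-w(b)\|\le4kqM\sum_{ab\in H}\|w(a)-w(b)\|.$$

*Proof.* Let $\pi_i$ exchange the ends of each edge of $H_i$, and let $\mathbf e_i$ be the $i$th unit vector. Then $\pi_k\pi_i$ adds $\mathbf e_i-\mathbf e_k$ to the points of coordinate sum 0 and subtracts it from the others. Hence, for all $a,b\in A$, exactly one of the $M$ permutations
$$\pi_k^{\,j_k}\prod_{i<k}(\pi_k\pi_i)^{j_i},\qquad j_k\in\{0,1\},\quad 0\le j_1,\dots,j_{k-1}<q,$$
sends $a$ to $b$. Each is a product of at most $2kq$ of the maps $\pi_i$. The quantity $\sum_a\|w(a)-w(\pi a)\|$ is subadditive under composition of permutations $\pi$. For $\pi=\pi_i$ it is at most twice the sum over the edges of $H$. ∎

Put $d=k+2<q$. For $a\in A$ define three points of $\mathbb Z_q^d$:
$$a^-=(a,0,0),\qquad a^\circ=(a,0,1),\qquad a^+=(a,1,1).$$
Let $\Gamma$ be the graph on these points that joins two of them when they differ in exactly one coordinate. It consists of three copies of $H$ and the paths $a^-a^\circ a^+$. No axis-parallel line contains three of its vertices. Each $z\in\{0,1\}^A$ defines a labelling of $\Gamma$ by
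$$z(a^-)=0,\qquad z(a^\circ)=z_a,\qquad z(a^+)=1.$$

We now represent $\Gamma$ by boxes. Let $\ell=\lfloor p/(2q)\rfloor\ge p/(4q)$. For $0\le j<q$ define the subsets
$$I_j=2j\ell+\{0,\dots,\ell-1\},\qquad J_j=2j\ell+\{-\ell+1,\dots,\ell-1\}$$
of $\mathbb Z_p$. The sets $J_j$ are pairwise disjoint, $J_0=-J_0$, and $I_j-I_{j'}=J_{j-j'}$ for $j\ge j'$.

Index the coordinates of $\mathbb Z_p^{d+1}$ by $0,\dots,d$. For a vertex $u$ of $\Gamma$, and for an edge $uv$ in direction $j\in\{1,\dots,d\}$, let
$$B_u=\{X:\ X_0\in I_0,\ X_i\in I_{u_i}\text{ for }i\ne0\},$$
$$C_{uv}=\{Y:\ Y_0\in I_j,\ Y_i\in I_{u_i}\text{ for }i\ne0,j\}.$$
Note that $C_{uv}=C_{vu}$ and that this box leaves coordinate $j$ free. The vertex boxes are pairwise disjoint, and so are the edge boxes. Each product $B_u\times C_{uv}$ has density $1/\kappa$, where

$$\kappa=(p/\ell)^{2d+1}\le(4q)^{2k+5}=2^{11k+8}M^2.\tag{3}$$

Let $Z$ be the set of vectors $\Delta$ such that, for some $j\in\{1,\dots,d\}$, we have $\Delta_0\in J_j$ and $\Delta_i\in J_0$ for all $i\ne0,j$. For a vertex $u$, an edge $e$, and points $X\in B_u$ and $Y\in C_e$,

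$$Y-X\in Z\iff u\text{ is an end of }e.\tag{4}$$

Indeed, coordinate 0 forces $j$ to be the direction of $e$, and the other conditions then say that $u$ lies on the line of $e$.

Given $z$, define three functions on $\mathbb Z_p^{d+1}$:

- $g_1$ is $0$ on the boxes $B_u$ with $z(u)=0$, and $1$ elsewhere;
- $g_2$ is $-1$ on the boxes $C_{uv}$ with $z(u)=z(v)=1$, and $0$ elsewhere;
- $g_3$ is $0$ on $Z$, and $1$ elsewhere.

Choose $L=(\xi,\theta,\theta')$ uniformly in $(\mathbb Z_p^{d+1})^3$, and put $X=\omega_1\xi+\theta$ and $Y=\omega_2\xi+\theta'$. Define
$$s_z(\omega)=g_1(X)+g_2(Y)+g_3(Y-X),\qquad \mu_{uv}(\omega)=\kappa\,\mathbf 1[X\in B_u,\ Y\in C_{uv}].$$
The function $s_z$ is additive. It could be negative only where $g_1=g_3=0$ and $g_2=-1$, which (4) excludes. Using (4) again, we obtain

$$0\le s_z\le2,\qquad s_z\,\mu_{uv}=z(u)(1-z(v))\,\mu_{uv}.\tag{5}$$

The inequalities $s_z\ge0$ form our family. Put
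$$\nu_a=\mu_{a^+a^\circ}+\mu_{a^\circ a^-},\qquad \zeta=\frac1M\sum_a\langle1,\nu_a\rangle,\qquad \sigma(z)=\frac1M\sum_a\langle s_z,\nu_a\rangle.$$
By (5), $s_z\nu_a$ equals $\mu_{a^+a^\circ}$ if $z_a=0$, and $\mu_{a^\circ a^-}$ if $z_a=1$. Also, $\mathbb E_L\,\mu_{uv}(\omega)=1$ for every $\omega$. Hence, with $z$ uniform,

$$0\le\sigma(z)\le\zeta,\qquad\mathbb E_z\,\sigma(z)=\zeta/2,\qquad\mathbb E_L\,\zeta=2.\tag{6}$$

It remains to define the test functions. Orient each edge $ab$ of $H$ arbitrarily. Let $\varphi^+_{ab}$ be the sum of $\mu_{uv}-\mu_{vu}$ over the four arcs $(u,v)$ of the directed cycle $(a^+,a^\circ,b^\circ,b^+)$. Define $\varphi^-_{ab}$ in the same way from the cycle $(a^\circ,a^-,b^-,b^\circ)$.

**Lemma 4.2** *For every $L$ and $z$, the following hold on the support of $s_z$:*

*(i) $\varphi^+_{ab}+\varphi^-_{ab}=\nu_a-\nu_b$;*

*(ii) $\varphi^+_{ab}=0$ if $z_a=z_b=1$, and $\varphi^-_{ab}=0$ if $z_a=z_b=0$.*

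*Proof.* By (5), $\mu_{uv}$ vanishes on this support unless $z(u)=1$ and $z(v)=0$. This gives (ii). In (i), the terms of the edge $a^\circ b^\circ$ cancel, and the only other terms that can be nonzero are those of $\nu_a-\nu_b$. ∎

The next lemma is the reason for the free coordinate of $C_{uv}$.

**Lemma 4.3** *Let $W\subseteq\mathbb R^\Omega$ be a subspace of dimension $D$ that does not depend on $L$. Then every test function $\varphi=\varphi^\pm_{ab}$ satisfies*
$$\mathbb E_L\|\Pi_W\varphi\|^2=8\kappa D/p^2.$$

*Proof.* We have $\varphi(\omega)=\Phi(X,Y)$, where, summing over the four arcs of the cycle,
$$\Phi(X,Y)=\kappa\sum_{(u,v)}\big(\mathbf 1_{B_u}(X)-\mathbf 1_{B_v}(X)\big)\big(\mathbf 1_{C_{uv}}(Y)-(\ell/p)^d\big).$$
Subtracting the constant $(\ell/p)^d$ changes nothing, because the first factors add up to zero. The function $\Phi$ equals $\pm\kappa$ on eight disjoint sets of density $1/\kappa$ and is zero elsewhere. So its mean square is $8\kappa$.

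Write $\chi(j)=\exp(2\pi\mathrm ij/p)$ and expand
$$\Phi(X,Y)=\sum_{\alpha,\alpha'}\hat\Phi(\alpha,\alpha')\chi(\alpha\cdot X+\alpha'\cdot Y).$$
Consider the term of an arc in direction $j$. Its first factor has mean zero along coordinate $j$, so its frequencies satisfy $\alpha_j\ne0$. Its second factor has mean zero and does not depend on $Y_j$, so its frequencies satisfy $\alpha'\ne0$ and $\alpha'_j=0$. Thus $\hat\Phi(\alpha,\alpha')\ne0$ only if $\alpha$ and $\alpha'$ are linearly independent over $\mathbb Z_p$.

For $F\in\mathbb R^\Omega$ let $\tilde F(i,j)=\mathbb E_\omega F(\omega)\chi(i\omega_1+j\omega_2)$. Orthogonality of characters gives
$$\mathbb E_{\theta,\theta'}\langle F,\varphi\rangle^2=\sum_{\alpha,\alpha'}|\hat\Phi(\alpha,\alpha')|^2\,|\tilde F(\alpha\cdot\xi,\alpha'\cdot\xi)|^2.$$
For linearly independent $\alpha,\alpha'$, the pair $(\alpha\cdot\xi,\alpha'\cdot\xi)$ is uniform in $\mathbb Z_p^2$. Parseval's identity therefore gives $\mathbb E_L\langle F,\varphi\rangle^2=8\kappa\|F\|^2/p^2$. Now sum over an orthonormal basis of $W$. ∎

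## 5 Lower bounds on the number of variables

We use three standard inequalities for independent uniform signs $\varepsilon_i$.

- **(a)** If $\mathcal K$ is a bounded set of vectors and each $\psi_i:\mathbb R\to\mathbb R$ is 1-Lipschitz, then $\mathbb E\sup_{y\in\mathcal K}\sum_i\varepsilon_i\psi_i(y_i)\le\mathbb E\sup_{y\in\mathcal K}\sum_i\varepsilon_iy_i$. This is the contraction principle [11]; see [16, Lemma 26.9].
- **(b)** If $\mathcal K$ is the convex hull of at most $h$ vectors of Euclidean length at most 1, then $\mathbb E\sup_{y\in\mathcal K}\sum_i\varepsilon_iy_i\le\sqrt{2\ln h}$. This is Massart's lemma; see [16, Chapter 26].
- **(c)** If $S_1,\dots,S_M$ are symmetric matrices of order $m$ and operator norm at most 1, then $\mathbb E\|\sum_i\varepsilon_iS_i\|_{\rm op}\le\sqrt{2M\ln(2m)}$ [17, Theorem 4.1.1].

**Lemma 5.1** *Let $\mathcal K$ be as in (b), with $0\in\mathcal K$. Let the random set $J$ contain each coordinate independently with probability $1/4$, and put*
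$$\rho(J)=\max\{\|y\|_1:\ y\in\mathcal K,\ y_i=0\text{ for all }i\in J\}.$$
*Then $\mathbb E\rho(J)\le4\sqrt{2\ln h}$.*

*Proof.* Let $\delta$ be the indicator vector of $J$ and let $\delta'$ be an independent copy. We have $\rho(J)/4\le\sup_{y\in\mathcal K}\sum_i(1/4-\delta_i)|y_i|$. By Jensen's inequality and the symmetry of $\delta_i'-\delta_i$,
$$\tfrac14\mathbb E\rho(J)\le\mathbb E\sup_{y\in\mathcal K}\sum_i(\delta_i'-\delta_i)|y_i|=\mathbb E\sup_{y\in\mathcal K}\sum_i\varepsilon_i|\delta_i'-\delta_i|\,|y_i|.$$
Apply (a) for fixed $\delta,\delta'$, and then (b). ∎

In the next two propositions, $k,q,M,\kappa$ are as in Section 4, and $p\ge2q$.

**Proposition 5.2** *If a diagonal factorization has order $m$ and dimension $D$, and $M\ge2\log m+4$, then*
$$D\ge\frac{Mp^2}{2^{18}k^4q^2\kappa\log p}.$$

*Proof.* Let $F_1,\dots,F_m\in W$ be the diagonal entries, which are nonnegative functions. Fix $L$. For each $z$ write $s_z=\sum_r\lambda_r(z)F_r$ with $\lambda_r(z)\ge0$. Say that $z$ *uses* $r$ if $\lambda_r(z)>0$. In that case the support of $F_r$ lies in that of $s_z$.

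We first show that the functions used must correlate with the test functions. Put $w_r(a)=\langle F_r,\nu_a\rangle\ge0$. If $w_r(a)>0$, then the support of $F_r$ meets that of $\mu_{a^+a^\circ}$ or that of $\mu_{a^\circ a^-}$. By (5), all vectors $z$ that use $r$ then have the same value $z_a$.

Call $r$ *wide* if $w_r$ is positive at more than $M/2$ points, and call $z$ *good* if it uses no wide index. The probability that $z$ is not good is at most $m2^{-M/2}\le1/4$. So (6) gives
$$\mathbb E_z\big[\sigma(z)\,\mathbf 1[z\text{ is good}]\big]\ge\zeta/4.$$

If $r$ is not wide, then $\sum_{(a,b)\in A^2}|w_r(a)-w_r(b)|\ge M\sum_aw_r(a)$. If, moreover, some $z$ uses $r$, then Lemmas 4.1 and 4.2(i) give
$$\sum_aw_r(a)\le4kq\sum_{ab\in H}|w_r(a)-w_r(b)|\le4kq\sum_{e\in H}\sum_\pm|\langle F_r,\varphi_e^\pm\rangle|.$$
Since $M\sigma(z)=\sum_r\lambda_r(z)\sum_aw_r(a)$, it follows that

$$\frac{M\zeta}4\le4kq\sum_{i=1}^k\sum_\pm\ \mathbb E_z\sum_r\lambda_r(z)\sum_{e\in H_i}|\langle F_r,\varphi_e^\pm\rangle|.\tag{7}$$

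We now bound the right-hand side. Fix $i$ and a sign. Define
$$y(\omega)=\big((\Pi_W\varphi^\pm_e)(\omega)\big)_{e\in H_i},$$
and let $R(\omega)=R_i^\pm(\omega)$ be the Euclidean length of this vector. Let $\mathcal K$ be the convex hull of $0$ and the vectors $y(\omega)/R(\omega)$ with $R(\omega)>0$. It does not depend on $z$. Since $F_r$ is nonnegative and lies in $W$,
$$\big(\langle F_r,\varphi^\pm_e\rangle\big)_{e\in H_i}=\mathbb E_\omega F_r(\omega)y(\omega)\ \in\ \langle F_r,R\rangle\,\mathcal K.$$

Let $J(z)$ be the set of edges $ab\in H_i$ with $z_a=z_b=1$ if the sign is $+$, and with $z_a=z_b=0$ if it is $-$. By Lemma 4.2(ii), the displayed vector vanishes on $J(z)$ whenever $z$ uses $r$. Therefore
$$\sum_r\lambda_r(z)\sum_{e\in H_i}|\langle F_r,\varphi_e^\pm\rangle|\le\rho(J(z))\,\langle s_z,R\rangle\le2\rho(J(z))\,\|R\|.$$

As $H_i$ is a matching, its edges belong to $J(z)$ independently, with probability $1/4$. Lemma 5.1 with $h=p^2+1$ gives $\mathbb E_z\rho(J(z))\le8\sqrt{\log p}$. Thus (7) yields
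$$\frac{M\zeta}4\le64kq\sqrt{\log p}\ \sum_{i=1}^k\sum_\pm\|R_i^\pm\|.$$

Finally, average over $L$. By Lemma 4.3, $\mathbb E_L\|R_i^\pm\|^2=4M\kappa D/p^2$. Together with (6), this gives
$$\frac M2\le\frac{256k^2q\sqrt{M\kappa D\log p}}p,$$
which is the claimed bound. ∎

For general factorizations, inequality (c) replaces the count of wide indices. It plays the role of the lower bound for quantum random access codes [12].

**Proposition 5.3** *If a factorization has order $m$ and dimension $D$, and $M\ge2\cdot6^4\ln(2m)$, then*
$$D\ge\frac{p^2}{2^{12}k^4q^2\kappa}.$$

*Proof.* After removing the common kernel and applying a congruence, we may assume $\mathbb E_\omega G(\omega)=I$. This increases neither the order nor the dimension. For matrices we use the Frobenius inner product and norm. For $F\in\mathbb R^\Omega$ put $G[F]=\mathbb E_\omega F(\omega)G(\omega)$, and note that $G[F]=G[\Pi_WF]$.

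Fix $L$, and write $s_z(\omega)=\langle\Psi_z,G(\omega)\Psi_z\rangle$ for a matrix $\Psi_z$. Where $s_z(\omega)=0$ we have $G(\omega)\Psi_z=0$. So $G[F]\Psi_z$ depends only on the values of $F$ on the support of $s_z$. For every matrix $\Xi$ of norm 1, the Cauchy–Schwarz inequality gives
$$\langle\Xi,G[F]\Psi_z\rangle\le\big(\mathbb E_\omega\langle\Xi,G\Xi\rangle\big)^{1/2}\big(\mathbb E_\omega F^2s_z\big)^{1/2}\le\sqrt2\,\|F\|.$$
Applying this to $\Pi_WF$, we get $\|G[F]\Psi_z\|\le\sqrt2\,\|\Pi_WF\|$.

Let $G_a=G[\nu_a]\succeq0$ and $\bar G=\frac1M\sum_aG_a$. Lemma 4.1 applied to $a\mapsto G_a\Psi_z$, together with Lemma 4.2(i), gives

$$\frac1M\sum_a\|(G_a-\bar G)\Psi_z\|\le\eta:=\frac{4\sqrt2\,kq}M\sum_{e\in H}\sum_\pm\|\Pi_W\varphi^\pm_e\|.\tag{8}$$

The last double sum has $kM$ terms, so Lemma 4.3 and Minkowski's inequality give

$$(\mathbb E_L\eta^2)^{1/2}\le16k^2q\sqrt{\kappa D}/p.\tag{9}$$

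Put $S=(I+\bar G)^{1/2}$. Since $\|\Psi_z\|^2\le2$ and $\langle\Psi_z,\bar G\Psi_z\rangle=\sigma(z)\le\zeta$, we have
$$\|S\Psi_z\|^2\le2+\zeta,\qquad\|S^{-1}\bar G\Psi_z\|^2\le\zeta,\qquad\|S^{-1}\|_{\rm op}\le1.$$

Let $\Pi_a^0$ and $\Pi_a^1$ be the orthogonal projections onto the ranges of $S^{-1}G[\mu_{a^+a^\circ}]$ and $S^{-1}G[\mu_{a^\circ a^-}]$, respectively. They do not depend on $z$. By (5), $G[\mu_{a^+a^\circ}]\Psi_z=0$ if $z_a=1$, and $G[\mu_{a^\circ a^-}]\Psi_z=0$ if $z_a=0$. Hence $\Pi_a^{1-z_a}S\Psi_z=0$, and $\Pi_a^{z_a}$ fixes $S^{-1}G_a\Psi_z$. It follows that
$$\langle s_z,\nu_a\rangle=\langle\Pi_a^{z_a}S\Psi_z,\,S^{-1}G_a\Psi_z\rangle\le\|\Pi_a^{z_a}S\Psi_z\|\Big(\sqrt\zeta+\|(G_a-\bar G)\Psi_z\|\Big)$$
and
$$\sum_a\|\Pi_a^{z_a}S\Psi_z\|^2\le(2+\zeta)\lambda(z),\quad\text{where }\lambda(z)=\Big\|\sum_a(2z_a-1)(\Pi_a^1-\Pi_a^0)\Big\|_{\rm op}.$$

Average the first of these inequalities over $a$. Using the second, (8) and $\zeta(2+\zeta)\le(1+\zeta)^2$, we obtain
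$$\sigma(z)\le(1+\zeta)\sqrt{\lambda(z)/M}+\eta\sqrt{2+\zeta}.$$

By (c) and the assumption on $M$, we have $\mathbb E_z\sqrt{\lambda(z)/M}\le(2\ln(2m)/M)^{1/4}\le1/6$. Thus $\zeta/2\le(1+\zeta)/6+\eta\sqrt{2+\zeta}$. Averaging over $L$ gives $1\le1/2+2(\mathbb E_L\eta^2)^{1/2}$, and (9) completes the proof. ∎

We can now state the main result.

**Theorem 5.4** *There are absolute constants $c$ and $K_0$ such that the following hold whenever $K_0\le K\le n/2$ and $2\log K\le t\le K$.*

*(i) For every tree $T$ with $n+1$ nodes, $P(T,K)$ has a linear formulation of size at most $n2^t$ with at most $c\,nK\log t/t$ variables.*

*(ii) Every linear formulation of $P(T_{n,K},K)$ of size at most $n2^t$ has at least*
$$\frac{nK}{t\,2^{c\sqrt{\log t}}\log K}\quad\text{variables.}$$

*(iii) Every semidefinite formulation of $P(T_{n,K},K)$ of size at most $n2^t$ has at least*
$$\frac{nK}{t^2\,2^{c\sqrt{\log t}}}\quad\text{variables.}$$

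*Proof.* For (i), apply Theorem 2.2 with $b=\lfloor c't/\log t\rfloor$, where $c'>0$ is a small constant. For large $K_0$ we have $1\le b\le K$, and the size is at most $nK2^{t/2}\le n2^t$.

For (ii) and (iii), let the formulation have $D$ variables. Proposition 3.1 gives a factorization, diagonal in case (ii), of order $m'\le16K2^t\le2^{2t}$ and dimension $D'\le16DK/n$.

Choose the least $k\ge3$ such that $M=2^{k(k-1)+1}\ge2^{12}t$. Then $k=O(\sqrt{\log t})$ and $M\le t\,2^{O(k)}$. Since $t\le K$ and $p>K/8$, we have $p\ge2q$ for large $K_0$. The conditions on $M$ in Propositions 5.2 and 5.3 hold for $m'$. By (3), these propositions give
$$D'\ge\frac{p^2}{t\,2^{O(k)}\log p}\ \text{ in case (ii)},\qquad D'\ge\frac{p^2}{t^2\,2^{O(k)}}\ \text{ in case (iii)}.$$
Both claims follow from $D\ge nD'/(16K)$ and $K/8<p\le K/4$. ∎

For fixed $0<\alpha\le1$ and $n\ge2K$, the theorem shows that the worst-case number of variables of a linear formulation of size $n2^{K^\alpha}$ is $nK^{1-\alpha+o(1)}$ as $K\to\infty$. For size $nK^{O(1)}$, the $O(nK)$ variables of [2] can be reduced by a factor of order $\log K/\log\log K$. In the worst case they cannot be reduced by more than $(\log K)^{2+o(1)}$, even with semidefinite constraints.

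Two questions remain open. One is the exact power of $\log K$ in the last statement. The other is whether the factor $t^2$ in (iii) can be replaced by $t$.
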